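# An Axiomatic Characterization of the Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural policy gradient measures changes of a policy by Kakade's metric. Unlike the Fisher metric, this choice has had no uniqueness theorem, and it has several competitors. We prove such a theorem, using invariance under the exact state and action abstractions known as MDP homomorphisms. The continuous invariant metrics on policies are precisely the time-weighted sums of the per-step Fisher information. A continuous learning rule that is linear in the reward, commutes with abstraction and never decreases the return is the natural policy gradient, up to one universal constant. In the average-reward setting, invariance alone determines the metric up to scale. The main step shows that continuity and invariance force analyticity, which reduces an infinite horizon to finite ones.

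## 1 Introduction

Natural gradient methods follow the direction of steepest ascent in a Riemannian metric on a statistical model (Amari, 1998). Their counterpart in reinforcement learning, the natural policy gradient of Kakade (2001), underlies trust region methods (Schulman et al., 2015) and much of the convergence theory of policy optimization (Agarwal et al., 2021).

For probability distributions, the choice of metric is settled by the theorem of Čencov (1982). For policies it has remained a modeling decision. Kakade averages the Fisher metrics of the action distributions over the visited states. Morimura et al. (2008) argue for the Fisher metric of the state-action distribution, and Müller and Montúfar (2024) place both proposals among the Hessian metrics on occupancy measures. All these gradients are independent of the parameterization of the policy, so that property cannot decide between them.

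Earlier axiomatic results stop short of this question. Campbell (1986) treats non-normalized distributions, and Lebanon (2004) treats conditional models. Montúfar, Rauh and Ay (2014), with policies in view, characterize products of Fisher metrics whose weights are either equal across states or supplied from outside. None of these settings has dynamics, so none can produce weights that depend on the policy through the states it visits. Bagnell and Schneider (2003) and Peters et al. (2003) derive Kakade's metric from the Fisher information of trajectories. Invoking Čencov's theorem there presupposes that the metric is inherited from one on all distributions over trajectories. Wolfer and Watanabe (2022) show that embeddings of Markov chains preserve the Fisher metric, and Panangaden et al. (2024) relate policy gradients across homomorphisms. To our knowledge, whether an invariance principle for decision processes singles out the natural policy gradient has remained open.

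We answer this question. The principle is that a learner should behave in the same way when states or actions are split into redundant copies. Theorems 1 and 2 determine all metrics that respect the principle. Theorem 3 gives the form of all linear learning rules that respect it. Theorem 4 shows that the only such rules that never decrease the discounted return are multiples of the natural policy gradient, without assuming that the rule is a gradient. Theorem 5 covers average reward, the setting of Kakade's original paper.

All state and action sets are finite. Continuity is required only among processes on the same states and actions, and we assume no bound that is uniform in their number. This is the main difficulty, since unrolling a process in time enlarges its state space without limit.

Sections 2 and 3 describe decision processes, metrics and learning rules, and Section 4 states the invariance requirement. Section 5 proves the characterization. Section 6 applies it to nonlinear policy improvement and to regularization, and Section 7 examines the hypotheses.

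## 2 Relevant Concepts from Markov Decision Processes

An *environment* consists of:

- a finite set $S$ of states;
- disjoint finite nonempty sets $\mathcal X_s$ of actions, one for each $s\in S$, with union $\mathcal X$;
- an initial distribution $\mu$ on $S$;
- a distribution $P(\cdot|x)$ on $S$ for each $x\in\mathcal X$.

An element of $\mathcal X$ is thus a state-action pair. A *policy* is a positive function $\pi$ on $\mathcal X$ that sums to one over each $\mathcal X_s$. It generates a trajectory: $S_0\sim\mu$, then $X_t$ is drawn from $\pi$ restricted to $\mathcal X_{S_t}$, and $S_{t+1}\sim P(\cdot|X_t)$.

**Definition 1.** *A model $M$ is an environment together with a policy, such that every state is visited with positive probability.*

The distributions $\mu$ and $P(\cdot|x)$ may have zero entries. When a construction of a model produces unreachable states, we delete them. The models with given $S$ and $(\mathcal X_s)$ are parameterized by $(\mu,P,\pi)$, and continuity in $M$ always refers to these parameters.

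For $f\in\mathbb R^{\mathcal X}$ and $x\in\mathcal X_s$, let $(\Pi f)(x)=\sum_{y\in\mathcal X_s}\pi(y)f(y)$. Let $Q$ be the transition matrix of the chain $(X_t)$. For a reward $r\in\mathbb R^{\mathcal X}$, the function

$$A_kr=(I-\Pi)Q^kr$$

measures the effect of the current action on the reward $k$ steps later. For $0<\gamma<1$, the discounted return and the advantage function are

$$J_\gamma=\sum_{k\ge0}\gamma^k\,E[r(X_k)],\qquad A^\gamma r=\sum_{k\ge0}\gamma^kA_kr .$$

## 3 Metrics and Learning Rules on Policy Manifolds

The policies of an environment form a product of open simplexes. We represent a tangent vector $\dot\pi$ by its *score* $u=\dot\pi/\pi$, so that the tangent space is

$$T_M=\{u\in\mathbb R^{\mathcal X}:\Pi u=0\}.$$

The Fisher information of the decision at time $t$, and Kakade's metric, are

$$F^t(u,v)=E[u(X_t)v(X_t)],\qquad K^\gamma=\sum_{t\ge0}\gamma^tF^t .$$

For a score $v$, the Markov property gives

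$$E[r(X_k)v(X_t)]=\begin{cases}F^t(A_{k-t}r,v)&k\ge t\\0&k<t.\end{cases}\tag{1}$$

For a score $u$ we have $A_0u=u$ and $A_ku=0$ when $k\ge1$. Differentiating the probability of a trajectory and using (1) gives the policy gradient theorem (Sutton et al., 2000) in the form

$$dJ_\gamma[v]=\sum_k\gamma^k\sum_{t\le k}E[r(X_k)v(X_t)]=K^\gamma(A^\gamma r,v).\tag{2}$$

**Definition 2.** *A metric $g$ assigns to every model an inner product $g_M$ on $T_M$, continuously in $M$. A learning rule $V$ assigns to every model a linear map $V_M:\mathbb R^{\mathcal X}\to T_M$, continuously in $M$.*

Continuity of a form on the varying space $T_M$ means continuity of its composition with the projection $I-\Pi$. Metrics and rules may depend on all of $\mu$, $P$ and $\pi$.

A rule describes the dynamics $\dot\pi=\pi\cdot V_Mr$. It is an *ascent rule* for $J_\gamma$ if $dJ_\gamma[V_Mr]\ge0$ for all $M$ and $r$. The gradient of $J_\gamma$ in any metric is an ascent rule. By (2), the gradient in $K^\gamma$ is $A^\gamma$, the natural policy gradient.

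## 4 Homomorphisms of Decision Models

The following is the MDP homomorphism of Ravindran and Barto (2003), with the initial distribution and the policy carried along.

**Definition 3.** *A homomorphism $h:M'\to M$ maps $S'$ to $S$ and each $\mathcal X'_{s'}$ to $\mathcal X_{h(s')}$, in such a way that*

1. *the image of $\mu'$ is $\mu$;*
2. *for each $s'$, the image of $\pi'$ on $\mathcal X'_{s'}$ is $\pi$ on $\mathcal X_{h(s')}$;*
3. *for each $x'$, the image of $P'(\cdot|x')$ is $P(\cdot|h(x'))$.*

For example, $M'$ may duplicate an action, add an irrelevant sensor reading to the state, or store the last few observations in the state. The image of a trajectory of $M'$ is distributed as a trajectory of $M$. Moreover,

$$\Pi'(f\circ h)=(\Pi f)\circ h,\qquad Q'(f\circ h)=(Qf)\circ h.\tag{3}$$

A homomorphism embeds the policies of $M$ among those of $M'$ by $\tilde\pi\mapsto\pi'\cdot\big((\tilde\pi/\pi)\circ h\big)$. This map splits each action in fixed proportions, and its push-forward is $u\mapsto u\circ h$.

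**Definition 4.** *A metric is invariant if, for every homomorphism $h:M'\to M$,*

$$g_{M'}(u\circ h,v\circ h)=g_M(u,v).$$

*A learning rule is invariant if, for every such $h$, every $s'\in S'$ and every $x\in\mathcal X_{h(s')}$,*

$$\sum_{x'\in\mathcal X'_{s'}:\,h(x')=x}\pi'(x')\,[V_{M'}(r\circ h)](x')=\pi(x)\,[V_Mr](x).\tag{4}$$

Equation (4) says that the total probability of the copies of an action changes at the same rate as the probability of the original. It does not restrict how probability moves among the copies.

## 5 A Characterization of Invariant Metrics and Rules

We treat metrics and rules together. An *invariant pairing* is a family of bilinear maps $b_M:\mathbb R^{\mathcal X}\times T_M\to\mathbb R$, continuous in $M$, such that $b_{M'}(r\circ h,v\circ h)=b_M(r,v)$ for all homomorphisms. No symmetry or positivity is assumed. We write

$$\sum\nolimits^{\rm A}_t\lambda_t=\lim_{z\uparrow1}\sum_{t\ge0}\lambda_tz^t$$

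for an Abel sum. Using this notation asserts that the series converges for $|z|<1$ and that the limit exists.

### 5.1 Three Useful Constructions

Fix an invariant pairing $b$. A *clock* is a finite Markov chain with an initial distribution, possibly with unreachable states. Homomorphisms of clocks are defined as in Definition 3, with one action per state.

The model $M\times C$ runs $M$ and the clock $C$ independently. Its projection to $M$ is a homomorphism, and a homomorphism $C'\to C$ induces one from $M\times C'$ to $M\times C$. For a function $\varphi$ on the states of $C$, we write $\varphi f$ for $(x,c)\mapsto\varphi(c)f(x)$, and simply $f$ when $\varphi=1$. If $f$ is a score, so is $\varphi f$.

Let $D_n$ be the deterministic clock $0\to1\to\dots\to n$, with $n$ absorbing. For $t<n$, let $f_t=1_{\{t\}}f$ on $M\times D_n$. Since truncation $D_{n+1}\to D_n$ is a homomorphism, the numbers $b(r_k,v_t)$ and $b(r,v_t)$ do not depend on $n$.

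The first construction splits a rational model into a uniform tree and uses the symmetries of the tree. This is the technique of Čencov (1982) and Campbell (1986), in the row-dependent form of Lebanon (2004), applied at every time step.

**Proposition 1.** *There are constants $w_{k,t}$, equal to zero for $k<t$, such that for all $M$, $r$ and $v$,*

$$b(r_k,v_t)=w_{k,t}\,E[r(X_k)v(X_t)].\tag{5}$$

*Proof.* Put $n=\max(k,t)+1$. For even $N$, define the tree model $\mathcal T_N$ as follows. Its states at time $j<n$ are the words of length $2j+1$ over $\{1,\dots,N\}$. The actions at a word $\omega$ are its one-letter extensions $\omega i$. The initial letter, the actions and the letter appended by each transition are all uniform. At time $n$ the model enters an absorbing state $\partial$ with one action.

Permuting the letter that follows a given prefix is an automorphism of $\mathcal T_N$. These automorphisms generate a group that is transitive on the words of each length.

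Let $y$ be a word of length $2k+2$, and let $v$ be a score supported on the actions of one state $\omega$ of length $2t+1$. Suppose first that $y$ does not extend $\omega$. Then all permutations at $\omega$ fix $y$, and the average of $v$ over them is zero. Hence $b(1_{\{y\}},v)=0$.

Suppose instead that $y$ extends $\omega i$. The permutations at $\omega$ that fix $i$ also fix $y$. The average of $v$ over them is $v(\omega i)e_{\omega i}$, where $e_{\omega i}$ equals $1$ at $\omega i$ and $-1/(N-1)$ at the other actions of $\omega$. Hence $b(1_{\{y\}},v)=\kappa\,v(\omega i)$, where $\kappa=b(1_{\{y\}},e_{\omega i})$ is independent of $y$ by transitivity.

Summing over $y$ and $\omega$, we obtain $b(r,v)=w\,E[r(X_k)v(X_t)]$ for all $r$ and $v$ supported at times $k$ and $t$ of $\mathcal T_N$. Here $w=\kappa N^{2k+2}$ if $k\ge t$, and $w=0$ otherwise. Reducing letters modulo 2 is a homomorphism $\mathcal T_N\to\mathcal T_2$, and for $k\ge t$ the expectation does not vanish identically on $\mathcal T_2$. So $w$ is independent of $N$, and we call it $w_{k,t}$.

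Now let all probabilities of $M$ be multiples of $1/N$. Collapsing the states of $M\times D_n$ with clock value $n$ to $\partial$ is a homomorphism onto a model $\bar M$, and $r_k,v_t$ are pulled back from $\bar M$. There is also a homomorphism $\mathcal T_N\to\bar M$: working down from the root, assign $Np$ of the $N$ extensions of each word to each outcome of probability $p$. Invariance under these two maps gives (5).

Finally, every model is a limit of rational models with the same zero entries. Along such a sequence the reachable states of $M\times D_n$ do not change, so (5) follows by continuity. □

Proposition 1 says nothing yet about $b_M(r,v)$ itself, because $r$ and $v$ act at infinitely many times. To recover it, fix $M,r,v$ and let $\Lambda$ be either of the two functionals

$$\Lambda(C,\varphi)=b_{M\times C}(\varphi r,v),\qquad \Lambda(C,\varphi)=b_{M\times C}(r,\varphi v).\tag{6}$$

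We extend $\Lambda$ linearly to complex $\varphi$. It ignores unreachable states, and it satisfies $\Lambda(C',\varphi\circ h)=\Lambda(C,\varphi)$ for homomorphisms of clocks. It is continuous along any family of clocks for which the reachable states of $M\times C$ stay the same. In particular, it is continuous when the zero entries of the clock stay the same.

The second construction duplicates a closed set of states. Consider clocks with state set $B\sqcup Z\sqcup\{\partial\}$, where $Z$ cannot be left and $\partial$ is absorbing. Fix the transitions within $Z$, the transitions within $B$ and the initial probabilities on $B$. Let $e$ be the vector of *entrance probabilities*: the transition probabilities from $B$ to $Z$ and the initial probabilities on $Z$. All remaining probability goes to $\partial$.

**Proposition 2.** *If $\varphi$ vanishes outside $Z$, then $\Lambda$ is a linear function of $e$.*

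*Proof.* Let $e,e'\ge0$ be such that $e+e'$ is admissible. Form a clock with two copies of $Z$, entered according to $e$ and $e'$. Identifying the copies is a homomorphism to the clock for $e+e'$. Sending one copy or the other to $\partial$ gives homomorphisms to the clocks for $e$ and for $e'$. The first pull-back of $\varphi$ is the sum of the other two, so $\Lambda$ is additive in $e$.

When only one coordinate of $e$ is nonzero, it ranges over an interval $[0,\ell]$, and $\Lambda$ is continuous on $(0,\ell)$. An additive function with this property is linear. □

The third construction is a clock that multiplies by random roots of unity. Two copies of it, one feeding into the other, express a difference quotient of $\Lambda$ as another value of $\Lambda$. A similar triangular device shows that continuous free maps of matrices are analytic (Helton, Klep and McCullough, 2011). Here the matrices must be stochastic, and the roots of unity supply the complex directions.

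**Proposition 3.** *Let $\lambda_t=\Lambda(D_{t+1},1_{\{t\}})$. Then $b_M(r,v)=\sum^{\rm A}_t\lambda_t$.*

*Proof.* Fix $m\ge3$ and let $\Omega$ be the set of $m$th roots of unity. Let $p=(p_\zeta)_{\zeta\in\Omega}$ be nonnegative with $|p|=\sum_\zeta p_\zeta\le1$. The chain $C(p)$ has states $\Omega\cup\{0\}$. At each step it multiplies its state by $\zeta$ with probability $p_\zeta$, and by $0$ with probability $1-|p|$. Put

$$\varphi(c)=c,\qquad z(p)=\sum_\zeta\zeta p_\zeta,\qquad U=\{p:\text{all }p_\zeta>0,\ |p|<1\}.$$

*Part I: a recursion.*

Consider the clock that passes deterministically through $n$ states, on which we set $\varphi=0$, and then runs $C(p)$ from $c$. Let $G_n(c)$ be its value under $\Lambda(\cdot,\varphi)$. Relabeling the states of $C(p)$ by $c\mapsto\zeta c$ shows that $G_n(\zeta c)=\zeta G_n(c)$. Thus $G_n(c)=c\,f_n(p)$, where $f_n(p)=G_n(1)$ is continuous on $U$.

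Give the first visit to $C(p)$, at time $n$, a separate state. Merging this state with $c$ is a homomorphism back to the original clock. The pull-back of $\varphi$ is the sum of a part on the new state and a part on $C(p)$. The first part contributes $c\lambda_n$, as we see by collapsing $C(p)$ to a point. By Proposition 2, the second contributes the average of $G_{n+1}$ over one step from $c$. For $c=1$ this reads $f_n=\lambda_n+z f_{n+1}$. Therefore

$$f_0(p)=\sum_{t<n}\lambda_t\,z(p)^t+z(p)^nf_n(p).\tag{7}$$

*Part II: $f_0$ is a holomorphic function of $z$.*

For $p,p'\in U$ and $0<\delta<1-|p|$, define a clock $C(p,p',\delta,\zeta)$ of the type in Proposition 2. Take $B=\Omega$, start at $1\in B$, and let $Z$ be a copy of $C(p')$. From $c\in B$, move to $\xi c\in B$ with probability $p_\xi$, to $\zeta c\in Z$ with probability $\delta$, and otherwise to $\partial$. Let $\varphi_B$ and $\varphi_Z$ equal $c$ on $B$ and on $Z$ respectively, and zero elsewhere.

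Relabeling $Z$ and applying Proposition 2, we get

$$\Lambda\big(C(p,p',\delta,\zeta),\varphi_Z\big)=\zeta\,\Lambda\big(C(p,p',\delta,1),\varphi_Z\big)=\zeta\,\delta\,\Psi(p,p').$$

The function $\Psi$ does not depend on $\delta$ or $\zeta$. It is continuous on $U\times U$, as the choice $\delta=(1-|p|)/2$ shows.

Now let $p'\in U$ be obtained from $p$ by adding $\delta$ to $p_\zeta$. Identifying $B$ with the corresponding states of $Z$, and $\partial$ with $0$, is a homomorphism to $C(p')$ started at $1$. It pulls $\varphi$ back to $\varphi_B+\varphi_Z$. Sending all of $Z\cup\{\partial\}$ to $0$ is a homomorphism to $C(p)$ started at $1$. It pulls $\varphi$ back to $\varphi_B$. Hence

$$f_0(p')-f_0(p)=\zeta\,\delta\,\Psi(p,p').$$

Since $\Psi$ is jointly continuous, $f_0$ is continuously differentiable on $U$, with $\partial f_0/\partial p_\zeta=\zeta\,\Psi(p,p)$. Equivalently,

$$df_0=\Psi(p,p)\,dz.\tag{8}$$

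The map $z$ is a real linear surjection onto $\mathbb C$, and its fibers in $U$ are convex. By (8), $f_0$ is constant on them. So $f_0=H\circ z$ for a function $H$ on $z(U)$, the open regular $m$-gon with vertices $\Omega$. Composing (8) with local affine right inverses of $z$ shows that $H$ is complex differentiable, hence holomorphic.

*Part III: summation.*

The polygon contains the disc of radius $\cos(180^\circ/m)$ about $0$. Evaluate (7) along an affine right inverse of $z$ near $0$. As $f_n$ is locally bounded, the Taylor coefficients of $H$ at $0$ are the $\lambda_t$. They do not depend on $m$, so letting $m\to\infty$ shows that $\sum\lambda_tz^t$ converges for $|z|<1$. For each $m$, its sum equals $H$ throughout the polygon, by the identity theorem.

Let $p^0$ have all coordinates $1/(2m)$, let $p^1$ be the point mass at $\zeta=1$, and let $p^a=(1-a)p^0+ap^1$. Then $z(p^a)=a$, and $p^a\in U$ for $0\le a<1$. Start $C(p^a)$ from a distribution $\nu$ that has full support and satisfies $\bar\nu=\sum_c\nu(c)c\ne0$. By Proposition 2 with $B$ empty, the value of $\Lambda$ is $\bar\nu f_0(p^a)$ for every $a\in[0,1]$.

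Each state of this clock has positive initial probability and positive holding probability. So every state of $M\times C(p^a)$ is reachable for every $a\in[0,1]$, and continuity gives

$$\lim_{a\uparrow1}H(a)=f_0(p^1).$$

The chain $C(p^1)$ started at $1$ stays there, so $f_0(p^1)=b_M(r,v)$. □

**Proposition 4.** *Every invariant pairing has the form*

$$b_M(r,v)=\sum\nolimits^{\rm A}_t\ \sum\nolimits^{\rm A}_k\ w_{k,t}\,E[r(X_k)v(X_t)].\tag{9}$$

*Proof.* Proposition 3 for the second functional in (6) gives $b_M(r,v)=\sum^{\rm A}_tb(r,v_t)$. Apply it again, with the first functional, to the model $M\times D_{t+1}$ and the pair $(r,v_t)$. The reachable part of $D_{t+1}\times D_{k+1}$ is $D_{\max(k,t)+1}$, so $b(r,v_t)=\sum^{\rm A}_kb(r_k,v_t)$. Now use Proposition 1. □

### 5.2 The Characterization Theorems

**Theorem 1.** *Let $g$ be an invariant metric. There are unique numbers $w_t>0$, with $\sum_tw_t<\infty$, such that on every model*

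$$g_M(u,v)=\sum_{t\ge0}w_t\,E[u(X_t)v(X_t)].\tag{10}$$

*Proof.* By (3), $b_M(r,v)=g_M((I-\Pi)r,v)$ is an invariant pairing. Take $r=u\in T_M$ in (9). By (1), only the terms with $k=t$ remain, so $g=\sum^{\rm A}_tw_tF^t$ with $w_t=w_{t,t}$.

Let $M_0$ have one state and two equally likely actions, and let $u=(1,-1)$. Then $F^t(u,u)=1$ for all $t$. Equation (5) gives $w_t=g(u_t,u_t)>0$, and any representation (10) must have these weights. The Abel sum of the positive numbers $w_t$ is $g_{M_0}(u,u)$, so they are summable by monotone convergence. Since $F^t(u,v)$ is bounded in $t$ on any model, the Abel sum is an ordinary sum. □

Every such sequence of weights occurs.

**Theorem 2.** *For positive summable $w_t$, equation (10) defines an invariant metric.*

*Proof.* Each $F^t$ is continuous in $M$ and bounded by $\|u\|_\infty\|v\|_\infty$, so the sum is continuous. It is positive definite because every state-action pair has positive probability at some time. It is invariant because $h(X'_t)$ has the distribution of $X_t$. □

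Thus invariance forces the Fisher metric at each state and forces the states to be weighted by visitation probabilities. Only the weighting of time is free. Learning rules have a corresponding freedom, in the credit given to an action for a reward $k$ steps later.

**Theorem 3.** *Let $V$ be an invariant learning rule. There are constants $c_k$ such that on every model*

$$V_Mr=\sum\nolimits^{\rm A}_kc_k\,A_kr.\tag{11}$$

*In particular, $V$ does not depend on the initial distribution. Conversely, (11) is an invariant rule whenever $\sum_k|c_k|<\infty$.*

*Proof.* Put $b_M(r,v)=F^0(V_Mr,v)$. Multiply (4) by $\mu'(s')v(x)$ and sum over $x$ and $s'$. This shows that $b$ is an invariant pairing.

For $t\ge1$ the score $v_t$ vanishes at time $0$, so $b(r_k,v_t)=0$ and the corresponding terms of (9) vanish. With $c_k=w_{k,0}$, equations (9) and (1) give

$$F^0(V_Mr,v)=\sum\nolimits^{\rm A}_kc_k\,F^0(A_kr,v)\qquad\text{for all }v\in T_M.$$

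If $\mu$ has full support, then $F^0$ is an inner product on $T_M$ and (11) follows. The right side of (11) does not involve $\mu$, so continuity of $V$ extends the formula to every model. The converse follows from (3) and uniform convergence. □

Requiring the rule to improve the return removes this freedom.

**Theorem 4.** *The invariant ascent rules for $J_\gamma$ are exactly the rules $V=cA^\gamma$, where $c\ge0$ is the same constant for all models.*

*Proof.* These rules are invariant by Theorem 3, and they are ascent rules by (2).

Conversely, let $V$ be an invariant ascent rule and fix $k\ge1$. Take a model whose initial state has two equally likely actions $x_+$ and $x_-$. The action $x_-$ leads to an absorbing state. The action $x_+$ leads there through a path of $k$ states. All states but the initial one have a single action. Let the reward be $\alpha$ at $x_+$, $\beta$ at the last action of the path, and zero elsewhere. By (11),

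$$V_Mr(x_\pm)=\pm\tfrac12(c_0\alpha+c_k\beta),\qquad A^\gamma r(x_\pm)=\pm\tfrac12(\alpha+\gamma^k\beta).$$

By (2), ascent means that

$$(c_0\alpha+c_k\beta)(\alpha+\gamma^k\beta)\ge0\qquad\text{for all }\alpha,\beta\in\mathbb R.$$

The first linear form must therefore be a nonnegative multiple of the second. Hence $c_0\ge0$ and $c_k=c_0\gamma^k$. □

**Corollary 1.** *Let $g$ be any metric, not assumed invariant. The gradient of $J_\gamma$ in $g$ is an invariant rule if and only if $g$ is a positive constant multiple of Kakade's metric $K^\gamma$.*

*Proof.* The gradient is an ascent rule. If it is invariant, it equals $cA^\gamma$ by Theorem 4. Take a score $u$ as the reward, so that $A^\gamma u=u$. Then (2) gives $c\,g(u,v)=K^\gamma(u,v)$, and necessarily $c>0$. The converse follows from (2) and Theorem 4. □

### 5.3 Average-Reward Models

An *ergodic model* has no initial distribution, and its state chain is irreducible, though possibly periodic. Metrics, rules and homomorphisms of ergodic models are defined as before, omitting the condition on $\mu$. Let $d$ be the stationary distribution on $\mathcal X$, and put

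$$J_1=\sum_xd(x)r(x),\qquad K^1(u,v)=\sum_xd(x)u(x)v(x),$$

$$A^1=\lim_{\gamma\uparrow1}A^\gamma=(I-\Pi)(I-Q+\mathbf 1d^\top)^{-1}.$$

The last equality holds because $(Q-\mathbf 1d^\top)^k=Q^k-\mathbf 1d^\top$ for $k\ge1$ and $I-\Pi$ annihilates constants. The policy gradient theorem now reads $dJ_1[v]=K^1(A^1r,v)$ (Sutton et al., 2000).

**Theorem 5.** *On ergodic models, the invariant metrics are exactly $cK^1$ with $c>0$. The invariant ascent rules for $J_1$ are exactly $cA^1$ with $c\ge0$.*

*Proof.* The stated metrics and rules are continuous. They are invariant by (3) and because homomorphisms preserve stationary distributions. The rules are ascent rules by the policy gradient theorem.

For the converse, let $M$ be a model in the sense of Definition 1. Let $M^\gamma$ have the same policy and the transitions $\gamma P(\cdot|x)+(1-\gamma)\mu$. It is ergodic because every state of $M$ is reachable. The map $M\mapsto M^\gamma$ is continuous and preserves homomorphisms.

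Let $g$ be an invariant metric on ergodic models. Theorem 1 applies to $M\mapsto g_{M^\gamma}$ and gives $g_{M^\gamma}=\sum_tw_t(\gamma)F^t_M$. The one-state model $M_0^\gamma$ does not depend on $\gamma$, so neither does $c=\sum_tw_t(\gamma)$. Given an ergodic model $L$, let $M$ be $L$ started from its stationary distribution. Then $F_M^t=K^1_L$ for all $t$, so $g_{M^\gamma}=cK^1_L$. As $\gamma\uparrow1$ we have $M^\gamma\to L$, and hence $g_L=cK^1_L$.

Let $V$ be an invariant ascent rule for $J_1$. Under every policy, the stationary distribution of $M^\gamma$ is $(1-\gamma)\sum_t\gamma^t\Pr_M(X_t=\cdot)$. Its average reward is therefore $1-\gamma$ times the discounted return of $M$. Theorem 4 applies to $M\mapsto V_{M^\gamma}$ and gives $V_{M^\gamma}=cA^\gamma_M$. Again $M_0$ shows that $c$ does not depend on $\gamma$. Letting $\gamma\uparrow1$ gives $V_L=cA^1_L$. □

The metric of Morimura et al. (2008), which is the Fisher metric of $d$, fails in a simple way. Take $M_0$ and store the last $k$ actions in the state, where the policy ignores them. The stationary distribution becomes a product of $k+1$ copies of $\pi$. The squared length of the same change of policy is then multiplied by $k+1$.

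## 6 Consequences for Policy Improvement and Regularization

Many algorithms take finite steps that are nonlinear in the reward. An *improvement operator* assigns to each model and reward a new policy $\pi^+_M(r)$ whose return $J_\gamma$ is at least that of $\pi$, with $\pi^+_M(0)=\pi$. We call it invariant if every homomorphism $h:M'\to M$ remains a homomorphism after the two policies are replaced by $\pi^+_{M'}(r\circ h)$ and $\pi^+_M(r)$.

**Corollary 2.** *Suppose that an invariant improvement operator is differentiable in $r$ at $r=0$, with derivative continuous in $M$. Then there is a constant $c\ge0$ such that, for every $M$ and $r$,*

$$\pi_M^+(\eta r)=\pi\cdot(1+c\,\eta\,A^\gamma r)+o(\eta)\qquad(\eta\to0).$$

*Proof.* Write the derivative as $\pi\cdot V_Mr$. Then $V$ is a learning rule, and differentiating the invariance condition gives (4). For $\eta>0$, a policy that does not decrease the return for $\eta r$ does not decrease it for $r$. Dividing the latter improvement by $\eta$ and letting $\eta\downarrow0$ gives $dJ_\gamma[V_Mr]\ge0$. Now apply Theorem 4. □

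A second design choice is the regularizer in mirror ascent. The map from $\pi$ to its occupancy measure $\rho(x)=\sum_t\gamma^t\Pr(X_t=x)$ is a diffeomorphism onto the relative interior of a polytope (see Puterman, 1994; Müller and Montúfar, 2024). Its inverse is $\pi(x)=\rho(x)/\rho(s)$ for $x\in\mathcal X_s$, where $\rho(s)=\sum_{x\in\mathcal X_s}\rho(x)$. In continuous time, mirror ascent with a regularizer $R(\rho)$ is gradient ascent in the Hessian metric of $R$. Neu, Jonsson and Gómez (2017) compare two choices: the joint entropy, which leads to relative entropy policy search, and the conditional entropy, which leads to trust region methods.

**Corollary 3.** *Let each environment carry a $C^2$ regularizer $R$, and suppose that the Hessians define a metric. Mirror ascent is an invariant rule if and only if, for one constant $c>0$ and up to an affine function of $\rho$ on each environment,*

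$$R(\rho)=c\sum_s\sum_{x\in\mathcal X_s}\rho(x)\log\frac{\rho(x)}{\rho(s)}.$$

*Proof.* Along a score $u$ we have $\dot\rho(x)/\rho(x)=\dot\rho(s)/\rho(s)+u(x)$. The Hessian of the double sum is therefore

$$\sum_x\frac{\dot\rho(x)^2}{\rho(x)}-\sum_s\frac{\dot\rho(s)^2}{\rho(s)}=\sum_x\rho(x)u(x)^2=K^\gamma(u,u),$$

as observed by Müller and Montúfar (2024). By Corollary 1, invariance holds exactly when the Hessian of $R$ is $cK^\gamma$. Two functions with the same Hessian on a relatively open convex set differ by an affine function. □

## 7 Discussion

Among continuous ascent rules that are linear in the reward, the natural policy gradient is, up to its step size, the only one unaffected by redundant descriptions of states and actions. For a parameterized policy class, pulling $K^\gamma$ back to the parameters gives the usual Fisher matrix of natural actor-critic and trust region methods.

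The following examples show what the hypotheses exclude. Without invariance, the gradient in any metric is an ascent rule. Without ascent, $A^{\gamma'}$ is an invariant rule for every discount factor $\gamma'$. Without linearity, $(I-\Pi)\big[(A^\gamma r)^3\big]$ satisfies both (4) and ascent. Without continuity, Theorem 1 fails, since $K^\gamma+\lim_n n^{-1}\sum_{t<n}F^t$ is invariant and positive definite but is not of the form (10).

As in Čencov's theorem, the metric or rule must be defined on models of all sizes, and the results do not restrict a method built for a single environment. They also do not classify metrics that depend on the reward. That classification, and a quantitative version of Theorem 4 for approximate abstractions, remain open.
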